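\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newtheoremstyle{restate}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
\theoremstyle{restate}
\newtheorem*{rtheorem}{Theorem}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
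\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\wbo}{\widetilde{O}}

\title{Quantum Speedup of Every Small-Memory Monte Carlo Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every algorithm that reads $N$ i.i.d.\ samples with $S$ bits of memory can be simulated, up to a negligible error in total variation, with $\wbo(N^{2/3}S^{1/3})$ calls to a quantum circuit for the sampler and to its inverse. The same holds for algorithms that read $N$ copies of a quantum state with $S$ qubits of memory. We prove that this bound is optimal up to logarithmic factors, for all memory sizes from logarithmic to linear. If the algorithm merges summaries of size $N^{o(1)}$ along a tree, the cost drops to $N^{1/2+o(1)}$. In particular, one can draw the sum of $N$ i.i.d.\ random variables from its true distribution at nearly the cost of quantum mean estimation. The main ingredient is a way to extract any $S$ qubits from many copies of an unknown state while disturbing only $\wbo(S)$ of the copies. Our bounds count calls to the sampler, and the other operations need not be efficient.
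\end{abstract}

%=====================================================================
\section{Introduction}

A Monte Carlo algorithm draws independent samples $X_1,\dots,X_N$ from an unknown distribution and condenses them into an answer. Most such algorithms never store their sample. The empirical mean keeps a running sum, an extreme-value estimator keeps a few records, and a sequential test or a stochastic approximation scheme keeps its current iterate. They all follow the pattern
\begin{equation}\label{Eq:Stream}
  z_t = F_t(z_{t-1},X_t), \qquad z_t\in\{0,1\}^S, \qquad t=1,\dots,N,
\end{equation}
where the update rules $F_t$ may be randomized and the memory $S$ is much smaller than $N$.

Some of these algorithms can be outperformed when the sampler is given as a quantum circuit. Following Hamoudi~\cite{Ham21}, we call one use of this circuit or of its inverse a \emph{quantum experiment}. He showed that $\wbo(\sqrt N)$ quantum experiments estimate a mean, or an extreme quantile, as accurately as $N$ samples do, with no prior information on the distribution. Many speedups of this type are now known. Each has its own algorithm, and some natural problems, such as estimating a mean in high dimension, admit none. This raises the question of which property of a classical algorithm guarantees a speedup. We study it in a strong form. Given the rules $F_t$, how many quantum experiments are needed to output a value $\widetilde z$ such that
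\begin{equation}\label{Eq:TV}
  d_{\mathrm{TV}}(\widetilde z, z_N)\le \eps \qquad\text{for every input distribution?}
\end{equation}
Such a simulator inherits, up to probability $\eps$, every deviation bound, confidence interval and limit law of the classical algorithm. No new statistical analysis is required.

We prove that small memory is enough. The worst-case cost of achieving~\eqref{Eq:TV} is
\begin{equation}\label{Eq:Answer}
  \widetilde\Theta\big(N^{2/3}S^{1/3}\big).
\end{equation}
Nothing is assumed about the update rules or the distribution, and the bound does not depend on the size of a sample. Thus every algorithm with memory $N^{1-\Omega(1)}$ has a polynomial speedup in the number of experiments. The best general speedup is less than quadratic.

The obstacle to a quadratic speedup is the sequential form of~\eqref{Eq:Stream}. Sums, maxima, matrix products and linear sketches have more structure: the summaries of two halves of the sample can be merged into a summary of the whole. We show that all such statistics have a nearly quadratic speedup. This gives a common explanation for the mean and quantile estimators of~\cite{Ham21}.

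\subsection{Related work}

Quantum mean estimation grew out of amplitude estimation~\cite{BHMT02} and was extended to finite variance in~\cite{Hei02,Mon15,Ham21}. Kothari and O'Donnell~\cite{KO23} removed the last logarithmic factors. There are also speedups for minima~\cite{DH96}, multivariate means~\cite{CHJ22} and nested expectations~\cite{BHSW25}. For multivariate means, no speedup exists when the dimension exceeds the number of experiments~\cite{Hei04,CHJ22}. This agrees with~\eqref{Eq:Answer}, since a running sum then takes $S\ge N$ bits. These works estimate a given parameter and do not aim at~\eqref{Eq:TV}. Superreplication~\cite{DSS15} is closer in spirit: $n$ uses of a one-parameter unitary can imitate almost $n^2$ parallel uses on most inputs. Lin and Lin~\cite{LL16} gave a generic speedup for decision trees whose query answers are mostly predictable, which is not the case for i.i.d.\ samples in general. We are not aware of an earlier $o(N)$ bound for the general problem~\eqref{Eq:TV}, even for $S=O(\log N)$.

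The opposite simulation is well understood. Tang, Wright and Zhandry~\cite{TWZ25}, strengthening the sample-to-query lifting of Wang and Zhang~\cite{WZ23}, showed that $q$ calls to a suitably random state preparation unitary can be simulated with $O(q^2)$ copies of the state. Our results are a converse for algorithms with bounded memory. They also turn quantum query lower bounds into memory--sample tradeoffs, a kind of result made prominent by Raz~\cite{Raz16}.

Our algorithm reuses measured states. This idea goes back to Marriott and Watrous~\cite{MW05} and to the state restoration procedure of Farhi et al.~\cite{FGH+10}. The cost of these methods is polynomial in the dimension $2^S$ of the extracted system, whereas we need a cost close to $\sqrt S$. We borrow from Aaronson and Rothblum~\cite{AR19} the principle that a measurement which is insensitive to each register is gentle on product states, and from Blanc~\cite{Bla23} the principle that subsampling creates such insensitivity. Unlike in these works, we allow no added noise, and the state as a whole may be badly damaged. We control only the \emph{number} of damaged copies.

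Our lower bound uses the recording technique of Zhandry~\cite{Zha19}, in the form for product distributions due to Hamoudi and Magniez~\cite{HM21}. The progress measure is exponential, as in the multiplicative adversary method~\cite{Spa08}. One step adapts the analysis of modular sums by Meyer and Pommersheim~\cite{MP11}.

\subsection{Contributions and organization}

The model is defined in Section~\ref{Sec:Model}. We allow the simulated algorithm to read copies of a quantum state and to keep a quantum memory, so~\eqref{Eq:Stream} is a special case. Section~\ref{Sec:Recycling} develops the main tool, which we call sample recycling. In Section~\ref{Sec:Streaming} we derive the following result, where $L=\log(N/\eps)$.

\begin{rtheorem}[Theorem~\ref{Thm:Streaming} {\normalfont(Restated)}]
Every streaming algorithm with length $N$ and memory $S$ can be simulated with error $\eps$ by performing $O\big((N^2(S+L)L)^{1/3}\big)$ quantum experiments.
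\end{rtheorem}

It follows that a problem which requires $Q$ quantum experiments obeys the tradeoff $N^2S\ge\widetilde\Omega(Q^3)$, even against quantum samples and quantum memory (Corollary~\ref{Cor:Tradeoff}). In Section~\ref{Sec:Merge} we apply recycling recursively.

\begin{rtheorem}[Theorem~\ref{Thm:Merge} {\normalfont(Informal)}]
Every merge tree with $N$ leaves and memory $S$ can be simulated with error $\eps$ by performing $\sqrt N\,(S+L)^{O(\log\log N)}$ quantum experiments. Moreover, $N^{1/2+o(1)}$ experiments suffice whenever $S+L=N^{o(1)}$.
\end{rtheorem}

Section~\ref{Sec:Lower} shows that the first theorem is optimal, already for classical algorithms.

\begin{rtheorem}[Theorem~\ref{Thm:Lower} {\normalfont(Restated)}]
There is a constant $C$ such that, for all large $N$ and all $C\log N\le S\le N$, some classical streaming algorithm with length $N$ and memory $S$ requires $\Omega\big((N^2S)^{1/3}/\log^2N\big)$ quantum experiments to be simulated with error $1/3$.
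\end{rtheorem}

As in~\cite{Ham21}, the cost is the number of quantum experiments. Our simulators are not claimed to be efficient in gates or in space.

\subsection{Proof overview}

\paragraph{Sample recycling.}
Let $\psi$ be the state prepared by the sampler. We cut the algorithm into blocks of $\ell$ steps and serve all blocks from a single pool of $O(\ell)$ copies of $\psi$. A block outputs only $S$ qubits, so one may hope that it damages only about $S$ copies. Grover search would then locate them with about $\sqrt{\ell S}$ reflections about $\psi$, and we could replace them. The total cost $\ell+(N/\ell)\sqrt{\ell S}$ is minimized at $\ell=(N^2S)^{1/3}$.

The direct implementation of a block does not have this property. For instance, measuring the parity of $\ell$ uniform bits puts half of the weight on a state in which all $\ell$ copies are orthogonal to $\psi$. Instead, we average the square root of the measurement operator over random subsets of the pool. Averaging suppresses the terms that damage many copies, since a random subset is unlikely to contain them all. It also loses part of the measurement, and the missing part is an operator variance. The key observation is that this variance is again a positive operator, whose norm is at least four times smaller. We treat it in the same way on slightly larger subsets. After about $S$ rounds almost nothing is left.

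\paragraph{Merge trees.}
Recycling is a unitary procedure. It can therefore prepare a purification of the summary of $\ell$ samples, and reflect about it, at cost about $\sqrt{\ell S}$. This is a new sampler, to which the argument applies again. Each application halves the height of the tree.

\paragraph{Lower bound.}
The hard algorithm follows $s$ paths of length $T$ in a hidden graph. A sample reveals an edge at a given node with probability $1/m$, so about $Tm$ samples and $s\log m$ bits suffice. A quantum algorithm can either store about $m$ samples, or perform $T$ successive searches of cost about $\sqrt{sm}$ each. These costs agree when $m=sT^2$, and we prove that nothing is better. We first show that computing a sum of labels along the paths forces an algorithm to find the paths. We then show that a potential which must reach $2^{sT}$ grows by a factor $1+O(1/T)$ per query.

%=====================================================================
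\section{Model of input}\label{Sec:Model}

All Hilbert spaces are finite dimensional, and $\log$ is in base $2$. We use the same letter for a unit vector and for its density operator. The distance between two states is the trace distance, which for classical outputs is the total variation distance.

\begin{definition}[\textsc{Quantum experiment}]
A \emph{source} is a unitary $U$ on a space $\Hil$, and its state is $\psi=U\ket0$. A \emph{quantum experiment} is one application of $U$, of $U^\dagger$, or of a controlled version of either.
\end{definition}

A source generates a random variable $X$ with distribution $p$ if $\psi=\sum_x\sqrt{p(x)}\ket{g_x}\ket{x}$ for some unknown unit vectors $\ket{g_x}$. This is a q-random variable in the sense of~\cite{Ham21}, with its value written in a register as in~\cite{CHJ22,KO23}.

Our algorithms use $U$ in only two ways. They prepare a copy of $\psi$, or they apply the (controlled) reflection $R_\psi=2\op\psi\psi-I$. We call either operation an \emph{access} to $\psi$. An access costs at most two quantum experiments. Reflections are essential, since copies alone give no speedup even for the mean~\cite[Section 6.3]{Ham21}.

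Throughout, $\cB$ is a register of $S\ge1$ qubits.

\begin{definition}[\textsc{Streaming algorithm}]
A \emph{streaming algorithm} with length $N$ and memory $S$ is a sequence of channels $\Lambda_1,\dots,\Lambda_N$ from $\Hil\otimes\cB$ to $\cB$. Its output on $\psi$ is the state $\rho_N$, where $\rho_0=\op00$ and $\rho_t=\Lambda_t(\psi\otimes\rho_{t-1})$. It is \emph{classical} if each $\Lambda_t$ measures the value register and the memory, and applies a randomized rule as in~\eqref{Eq:Stream}.
\end{definition}

The next definition is modeled on mergeable summaries~\cite{ACH+13}. The merge operations need not be associative, commutative or classical.

\begin{definition}[\textsc{Merge tree}]
A \emph{merge tree} with height $h$, $N=2^h$ leaves and memory $S$ consists of a channel $\Lambda_0$ from $\Hil$ to $\cB$ and channels $\Lambda_1,\dots,\Lambda_h$ from $\cB\otimes\cB$ to $\cB$. Its output on $\psi$ is the state $\sigma_h$, where $\sigma_0=\Lambda_0(\psi)$ and $\sigma_i=\Lambda_i(\sigma_{i-1}\otimes\sigma_{i-1})$.
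\end{definition}

\begin{definition}[\textsc{Simulation}]
A quantum algorithm \emph{simulates} a streaming algorithm or a merge tree with error $\eps$ if, for every source on $\Hil$, the two outputs are at distance at most $\eps$. The simulator may depend on the channels, but it sees the source only through quantum experiments.
\end{definition}

All our bounds on the number of experiments hold on every run.

%=====================================================================
\section{Sample recycling}\label{Sec:Recycling}

In this section we show how to apply a channel to many copies of $\psi$ and get nearly all of them back. We call $\Hil^{\otimes M}$ the \emph{pool}. For $D\subseteq[M]$, let $\Pi_D$ be the projector that acts as $I-\op\psi\psi$ on the pool registers in $D$, and as $\op\psi\psi$ on the other pool registers. We think of $D$ as the set of damaged copies. These projectors are mutually orthogonal and sum to the identity. Put $\Pi_{>k}=\sum_{|D|>k}\Pi_D$.

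Given $\ell,S\ge1$ and $\delta\in(0,1/2]$, we fix
\begin{equation}\label{Eq:Param}
  r=S+\ceil{\log(2/\delta)},\qquad k=\ceil{2r\ln(2r/\delta^2)},\qquad M=\ell+r\ceil{\ell/r}.
\end{equation}
Note that $k\ge r$, that $k$ does not depend on $\ell$, and that $M\le3\ell$ whenever $k\le\ell$.

\begin{lemma}[\textsc{Gentle dilation}]\label{Lem:Gentle}
Let $\Lambda$ be a channel from $\Hil^{\otimes\ell}\otimes\cA$ to $\cB$, where $\cA$ is arbitrary. There are a space $\cG$ and an isometry $V:\Hil^{\otimes M}\otimes\cA\to\Hil^{\otimes M}\otimes\cG\otimes\cB$ such that, for every unit vector $\psi\in\Hil$:
\begin{enumerate}
\item[(1)] for every state $\rho$ on $\cA$, the marginal of $V(\psi^{\otimes M}\otimes\rho)V^\dagger$ on $\cB$ is $\Lambda(\psi^{\otimes\ell}\otimes\rho)$;
\item[(2)] for every unit vector $a\in\cA$, we have $\norm{\Pi_{>k}V(\psi^{\otimes M}\otimes a)}\le\delta$.
\end{enumerate}
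\end{lemma}

\begin{proof}
Let $m_j=\ell+j\ceil{\ell/r}$ for $0\le j\le r$. Since $m_j\le m_r=M\le2r\ceil{\ell/r}$, we have
\begin{equation}\label{Eq:Ratio}
  m_{j-1}/m_j\le1-1/(2r).
\end{equation}
Let $E_0\subset E_1\subset\dots\subset E_r=[M]$ be a uniformly random chain of sets with $|E_j|=m_j$. Let $\cB'$ be a copy of $\cB$. We define positive operators $J_E$ and $Y_E$ on $\Hil^{\otimes M}\otimes\cA\otimes\cB'$, each of which acts as the identity on the pool registers outside $E$.

\emph{The decomposition.} For $|E|=\ell$, let $\Lambda_E$ be the channel that discards the pool registers outside $E$ and applies $\Lambda$ to the remaining ones, in increasing order, and to $\cA$. Its adjoint $\Lambda_E^*$ is completely positive and unital. Define
\[
  J_E=\sum_{b,b'}\Lambda_E^*(\op b{b'})\otimes\op b{b'} .
\]
This is the image under $\Lambda_E^*\otimes\mathrm{id}$ of a positive operator of norm $2^S$, so $0\le J_E\le2^SI$. For $|E|=m_j$ with $j\ge1$, define recursively
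\[
  Y_E=\Ex\Big[\sqrt{J_{E_{j-1}}}\;\Big|\;E_j=E\Big],\qquad
  J_E=\Ex\big[J_{E_{j-1}}\;\big|\;E_j=E\big]-Y_E^2 .
\]
The operator $J_E$ is positive, because it is the conditional expectation of $(\sqrt{J_{E_{j-1}}}-Y_E)^2$. Suppose that $J_{E'}\le\beta^2I$ for all $E'$ of size $m_{j-1}$. Then $J_{E'}\le\beta\sqrt{J_{E'}}$, and hence $J_E\le\beta Y_E-Y_E^2\le(\beta^2/4)I$. By induction,
\begin{equation}\label{Eq:Residual}
  0\le J_{[M]}\le2^S4^{-r}I.
\end{equation}
Taking expectations in the recursion gives, for every $0\le i\le r$,
\begin{equation}\label{Eq:Telescope}
  \Ex[J_{E_0}]=\sum_{j=1}^{i}\Ex[Y_{E_j}^2]+\Ex[J_{E_i}].
\end{equation}

\emph{The isometry.} For a Hermitian operator $Y$ on $\Hil^{\otimes M}\otimes\cA\otimes\cB'$ and a vector $v\in\Hil^{\otimes M}\otimes\cA$, put
\[
  K(Y)v=\sum_bY(v\otimes\ket b_{\cB'})\otimes\ket b_{\cB}.
\]
The map $K(Y)$ is linear in $Y$, and
\begin{equation}\label{Eq:Block}
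  K(Y)^\dagger\,(I\otimes\op b{b'}_{\cB})\,K(Y)=\bra b_{\cB'}\,Y^2\,\ket{b'}_{\cB'} .
\end{equation}
Introduce a label register with orthonormal states $\ket E$ and $\ket\star$, and define
\[
  Vv=\sum_{j=1}^r\binom M{m_j}^{-1/2}\sum_{|E|=m_j}\ket E\otimes K(Y_E)v\;+\;\ket\star\otimes K\big(\sqrt{J_{[M]}}\big)v .
\]
The space $\cG$ consists of the label register, $\cA$ and $\cB'$. Let $\overline\Lambda=\Ex[\Lambda_{E_0}]$. Equations~\eqref{Eq:Telescope} (with $i=r$) and~\eqref{Eq:Block} give $V^\dagger(I\otimes O)V=\overline\Lambda{}^*(O)$ for $O=\op b{b'}$, and so for every operator $O$ on $\cB$. Taking $O=I$ shows that $V$ is an isometry. It is thus a dilation of $\overline\Lambda$. Property (1) follows, since every $\Lambda_E$ maps $\psi^{\otimes M}\otimes\rho$ to $\Lambda(\psi^{\otimes\ell}\otimes\rho)$.

\emph{The damage.} Let $v=\psi^{\otimes M}\otimes a$ and $u_E=K(\sqrt{J_E})v$. By~\eqref{Eq:Block} and~\eqref{Eq:Telescope},
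\[
  \Ex\norm{u_{E_i}}^2=\sum_b\bra{v,b}\,\Ex[J_{E_i}]\,\ket{v,b}\le\sum_b\bra{v,b}\,\Ex[J_{E_0}]\,\ket{v,b}=1 .
\]
In $u_E$ the pool registers outside $E$ are still in state $\psi$. Hence $\Pi_Du_E=0$ unless $D\subseteq E$. For $|E|=m_j$, the Cauchy--Schwarz inequality now gives
\begin{align*}
  \norm{\Pi_DK(Y_E)v}^2
  &=\big\lVert\Ex\big[\mathbf 1_{D\subseteq E_{j-1}}\,\Pi_Du_{E_{j-1}}\;\big|\;E_j=E\big]\big\rVert^2\\
  &\le\Pr[D\subseteq E_{j-1}\mid E_j=E]\cdot\Ex\big[\norm{\Pi_Du_{E_{j-1}}}^2\;\big|\;E_j=E\big].
\end{align*}
By~\eqref{Eq:Ratio}, the probability is at most $(m_{j-1}/m_j)^{|D|}\le e^{-|D|/(2r)}$. Summing over $|D|>k$ and averaging over $E$, we obtain $\Ex\norm{\Pi_{>k}K(Y_{E_j})v}^2\le e^{-k/(2r)}$. Finally, $\norm{u_{[M]}}^2\le4^{S-r}$ by~\eqref{Eq:Residual}. The labels are orthogonal, so
\[
  \norm{\Pi_{>k}Vv}^2\le re^{-k/(2r)}+4^{S-r}\le\delta^2/2+\delta^2/4\le\delta^2. \qedhere
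\]
\end{proof}

The isometry $V$ does not depend on $\psi$, so applying it takes no experiment. It remains to repair the pool.

\begin{algo}[Recycling circuit, $\mathsf{Recycle}(\Lambda,\delta)$]\label{Alg:Recycle}
The circuit acts on the pool, on $k$ spare registers of type $\Hil$, on $\cA$, and on ancillas that include $\cB$.
\begin{enumerate}
\item Apply a unitary that implements the isometry $V$ of Lemma~\ref{Lem:Gentle} when the ancillas are zero.
\item Run coherently the algorithm of Theorem~\ref{Thm:FindAll} for finding at most $k$ marked items in $[M]$. Answer a query to $i$ by applying $R_\psi$ to the $i$-th pool register. Copy the set that was found to a fresh register, and run the search backwards.
\item Controlled on this set $\{i_1<\dots<i_n\}$, swap pool register $i_j$ with the $j$-th spare register for each $j\le n$.
\end{enumerate}
\end{algo}

\begin{theorem}[\textsc{Sample recycling}]\label{Thm:Recycle}
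Let $\Lambda$ be a channel from $\Hil^{\otimes\ell}\otimes\cA$ to $\cB$, and suppose that $k\le\ell$. The unitary circuit $\mathsf{Recycle}(\Lambda,\delta)$ uses $O(\sqrt{\ell k})$ reflections about $\psi$. Run it with the pool and the spares in state $\psi^{\otimes(M+k)}$, with $\cA$ in state $\rho$, and with zero ancillas. Then $\cB$ ends in state $\Lambda(\psi^{\otimes\ell}\otimes\rho)$, and the pool passes the projection onto $\psi^{\otimes M}$ with probability at least $1-\delta^2$.
\end{theorem}

\begin{proof}
A query in superposition takes one reflection: swap the $i$-th register to a fixed location, controlled on $i$, reflect, and swap back. The number of reflections is therefore $O(\sqrt{Mk})=O(\sqrt{\ell k})$. Steps 2 and 3 do not touch $\cB$, so its state is given by Lemma~\ref{Lem:Gentle}(1).

For the last claim we may assume that $\rho$ is pure. On the range of $\Pi_D$, a query to $i$ is multiplication by $-1$ if $i\in D$, and by $1$ otherwise. If $|D|\le k$, step 2 thus writes $D$ exactly and changes nothing else. Step 3 then replaces each register in $D$ with a copy of $\psi$. So steps 2 and 3 map the component with $|D|\le k$ into the subspace where the pool is $\psi^{\otimes M}$. The other component has norm at most $\delta$ by Lemma~\ref{Lem:Gentle}(2).
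\end{proof}

%=====================================================================
\section{Streaming algorithms}\label{Sec:Streaming}

We first consider algorithms that process their samples in batches. The memory bound is needed only between two batches.

\begin{proposition}[\textsc{Adaptive batches}]\label{Prop:Batch}
Let $\Gamma_1,\dots,\Gamma_n$ be channels from $\Hil^{\otimes\ell}\otimes\cB$ to $\cB$. Let $\rho_0=\op00$ and $\rho_j=\Gamma_j(\psi^{\otimes\ell}\otimes\rho_{j-1})$. For $\delta\in(0,1/2]$ and $k$ as in~\eqref{Eq:Param}, one can prepare a state at distance at most $2n\delta$ from $\rho_n$ with $O(\ell+n\sqrt{\ell k})$ accesses to $\psi$.
\end{proposition}

\begin{proof}
If $k>\ell$, we run the channels on $n\ell\le n\sqrt{\ell k}$ fresh copies. Otherwise, we prepare a pool of $M\le3\ell$ copies once. In round $j$ we prepare $k$ spare copies, apply $\mathsf{Recycle}(\Gamma_j,\delta)$ with the current memory as $\cA$, and discard everything except the pool and the new memory. A round takes $k+O(\sqrt{\ell k})=O(\sqrt{\ell k})$ accesses.

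Suppose that round $j$ starts in the state $\psi^{\otimes M}\otimes\rho_{j-1}$, and let $\xi$ be a purification of the state at the end of the round. By Theorem~\ref{Thm:Recycle}, projecting the pool onto $\psi^{\otimes M}$ and normalizing gives a state $\psi^{\otimes M}\otimes\xi'$ at distance at most $\delta$ from $\xi$. The memory marginal of $\xi$ is $\rho_j$, so that of $\xi'$ is within $\delta$ of $\rho_j$. The round therefore ends within $2\delta$ of $\psi^{\otimes M}\otimes\rho_j$. Channels do not increase distances, so these errors add up to at most $2n\delta$.
\end{proof}

\begin{theorem}[\textsc{Simulation of streaming algorithms}]\label{Thm:Streaming}
Let $\eps\in(0,1/2]$ and $L=\log(N/\eps)$. Every streaming algorithm with length $N$ and memory $S$ can be simulated with error $\eps$ by performing
\[
  O\Big(\big(N^2(S+L)L\big)^{1/3}\Big)
\]
quantum experiments.
\end{theorem}

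\begin{proof}
Running the algorithm directly takes $N$ experiments, so we may assume that $S\le N$. Set $\delta=\eps/(2N)$, which gives $k=O((S+L)L)$. If $k\ge N$, the direct run again meets the bound. Otherwise let $\ell=\ceil{(N^2k)^{1/3}}\le N$. Group the steps into $n=\ceil{N/\ell}$ batches, where the last batch ignores any extra copies. Proposition~\ref{Prop:Batch} gives error $2n\delta\le\eps$ and cost $O(\ell+N\sqrt{k/\ell})=O((N^2k)^{1/3})$.
\end{proof}

Taking $\eps=1/12$ gives a general lower bound for streaming algorithms.

\begin{corollary}[\textsc{Memory--sample tradeoff}]\label{Cor:Tradeoff}
Suppose that a problem on a family of sources requires $Q$ quantum experiments to be solved with probability $2/3$. Then every streaming algorithm with length $N\ge2$ and memory $S$ that solves it with probability $3/4$ satisfies $N^2(S+\log N)\log N\ge\Omega(Q^3)$.
\end{corollary}

In particular, if a problem has no quantum speedup over the $N$ samples that an algorithm reads, then this algorithm needs $\widetilde\Omega(N)$ bits or qubits of memory.

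%=====================================================================
\section{Merge trees}\label{Sec:Merge}

We now use recycling to build a new source, one sample of which is the summary of $\ell$ samples of the original source.

\begin{lemma}[\textsc{Virtual source}]\label{Lem:Virtual}
There is a universal constant $c$ with the following property. Let $\Lambda$ be a channel from $\Hil^{\otimes\ell}$ to $\cB$, let $\delta\in(0,1/2]$, and let $k$ be as in~\eqref{Eq:Param}. There is a space $\Hil^+$ with $\cB$ as a subsystem, and for each $\psi$ there is a unit vector $\psi^+\in\Hil^+$, such that:
\begin{enumerate}
\item[(1)] the marginal of $\psi^+$ on $\cB$ is within $\delta$ of $\Lambda(\psi^{\otimes\ell})$;
\item[(2)] the output of any algorithm making $n$ accesses to $\psi^+$ can be produced within distance $3n\delta$ by an algorithm, independent of $\psi$, making at most $3\ell+cn\sqrt{\ell k}$ accesses to $\psi$.
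\end{enumerate}
\end{lemma}

\begin{proof}
If $k>\ell$, let $\psi^+$ be the result of applying a unitary dilation of $\Lambda$ to $\psi^{\otimes\ell}\otimes\ket0$. A copy of $\psi^+$ takes $\ell$ copies of $\psi$. To reflect about $\psi^+$, we undo the dilation, test each register with a controlled reflection, test the ancilla, apply the phase, and reverse these steps. This is exact and takes $2\ell\le2\sqrt{\ell k}$ accesses.

Suppose now that $k\le\ell$. Let $C=\mathsf{Recycle}(\Lambda,\delta)$ with $\cA$ trivial, let $\Hil^+$ consist of all the registers of $C$ other than the pool, and let $\phi=\psi^{\otimes(M+k)}\otimes\ket0$. Define $\psi^{\otimes M}\otimes\psi^+$ by projecting the pool of $C\phi$ onto $\psi^{\otimes M}$ and normalizing. By Theorem~\ref{Thm:Recycle}, its inner product with $C\phi$ is real and at least $\sqrt{1-\delta^2}$. This proves (1), and it also gives
\begin{equation}\label{Eq:Close}
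  \norm{C\phi-\psi^{\otimes M}\otimes\psi^+}\le2\delta,\qquad
  \norm{CR_\phi C^\dagger-R_{\psi^{\otimes M}\otimes\psi^+}}\le2\delta .
\end{equation}

To prove (2), we prepare a single pool of $M\le3\ell$ copies and use it for all $n$ accesses. A copy of $\psi^+$ is produced by preparing $k$ spares and applying $C$. A reflection about $\psi^+$ on a register of type $\Hil^+$ is performed by applying $CR_\phi C^\dagger$ to the pool and that register. This is justified by~\eqref{Eq:Close} and the identity
\[
  R_{\psi^{\otimes M}\otimes\psi^+}(\psi^{\otimes M}\otimes\xi)=\psi^{\otimes M}\otimes R_{\psi^+}\xi\qquad\text{for all }\xi\in\Hil^+ .
\]
To implement $R_\phi$, we use Theorem~\ref{Thm:OR} with error probability $\delta^2/4$ to decide whether one of the $M+k$ registers is orthogonal to $\psi$. We flip the sign if this is so or if an ancilla of $C$ is nonzero, and we uncompute. For each fixed set of damaged registers, the resulting vector is within $\delta$ of the correct one, workspace included. The circuit preserves these orthogonal subspaces, so the same bound holds on every input. For a controlled reflection, only the sign flip needs to be controlled. The cost is $O(\sqrt{\ell\log(2/\delta)})=O(\sqrt{\ell k})$.

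Thus each access to $\psi^+$ takes $O(\sqrt{\ell k})$ accesses to $\psi$. When the pool is exactly $\psi^{\otimes M}$, the result is within $3\delta$ in Euclidean norm of the ideal result, in which the pool is again $\psi^{\otimes M}$. We purify the algorithm and add up these errors.
\end{proof}

\begin{theorem}[\textsc{Simulation of merge trees}]\label{Thm:Merge}
There is a universal constant $C$ with the following property. Let $N\ge4$, $\eps\in(0,1/2]$ and $L=\log(N/\eps)$. For every integer $1\le d\le\ceil{\log\log N}$, every merge tree with $N$ leaves and memory $S$ can be simulated with error $\eps$ by performing at most
\[
  \big(C(S+L)L\big)^{d/2}\,N^{1/2+2^{-d-1}}
\]
quantum experiments.
\end{theorem}

The choice $d=\ceil{\log\log N}$ gives $\sqrt N(S+L)^{O(\log\log N)}$. If $S+L=N^{o(1)}$, letting $d$ grow slowly enough gives $N^{1/2+o(1)}$.

\begin{proof}
We may assume that $S\le N$, since the bound exceeds $N$ otherwise. Set $\delta=\eps/(4N^2)$, so that $k=O((S+L)L)$, and let $\beta=3+c\sqrt k$. We prove the following claim by induction on $d\ge0$. Every merge tree with height $h\le\log N$ and memory $S$, over any space $\Hil$, can be simulated with error $4dN\delta$ by making at most
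\[
  \min\big\{2^h,\ \beta^d\,2^{(h+\ceil{h/2^d})/2}\big\}
\]
accesses. Running the tree directly takes $2^h$ accesses and has no error. This settles $d=0$, and for $d\ge1$ it leaves only the second term to be achieved.

Let $h^-=\floor{h/2}$, $h^+=\ceil{h/2}$ and $\ell=2^{h^-}$. A subtree of height $h^-$ is a channel from $\Hil^{\otimes\ell}$ to $\cB$, to which we apply Lemma~\ref{Lem:Virtual}. Consider the merge tree of height $h^+$ over $\Hil^+$ whose leaf channel is the partial trace onto $\cB$ and whose merge channels are $\Lambda_{h^-+1},\dots,\Lambda_h$. On $\psi^+$, each of its leaves is within $\delta$ of $\sigma_{h^-}$, so its output is within $N\delta$ of $\sigma_h$. By induction, it can be simulated with error $4(d-1)N\delta$ by making
\[
  n\le\min\big\{N,\ \beta^{d-1}2^{(h^++\ceil{h/2^d})/2}\big\}
\]
accesses to $\psi^+$, where we used $\ceil{h^+/2^{d-1}}=\ceil{h/2^d}$. Replacing them with accesses to $\psi$ adds an error of at most $3N\delta$, for a total of $4dN\delta$. Since $\ell\le2^{h/2}$ and $h^-+h^+=h$, the number of accesses to $\psi$ is at most
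\[
  3\ell+cn\sqrt{\ell k}\le(3+c\sqrt k)\,\beta^{d-1}\,2^{(h+\ceil{h/2^d})/2}.
\]
This proves the claim. The theorem follows by taking $h=\log N$, since $d\le N$ and $2^{\ceil{h/2^d}/2}\le\sqrt2\,N^{2^{-d-1}}$.
\end{proof}

\begin{corollary}[\textsc{Sums and products}]\label{Cor:Sum}
Let $N\ge4$, and let a source generate a random variable $X$ with values in a known semigroup of size at most $2^S$. The product of $N$ independent copies of $X$ can be sampled within total variation distance $\eps$ by performing $\sqrt N(S+L)^{O(\log\log N)}$ quantum experiments. This applies to the sum of $N$ copies of a $b$-bit integer, with $S=O(b+\log N)$.
\end{corollary}

\begin{proof}
Write $N$ as a sum of distinct powers of two. For each of them, simulate with error $\eps/N$ the merge tree that measures $X$ at the leaves and multiplies at the inner nodes. Then multiply the results. For integers, use addition modulo a sufficiently large power of two.
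\end{proof}

With Chebyshev's inequality and the median trick, sampling sums recovers the sub-Gaussian estimator of~\cite{Ham21}, up to the overhead above. The algorithms of~\cite{Ham21,KO23} are better for that single guarantee. The corollary also reproduces everything else about the sum, such as its behavior under infinite variance and its residues modulo any integer. By enlarging the semigroup, one gets its joint law with the empirical variance and the maximum.

%=====================================================================
\section{Lower bounds}\label{Sec:Lower}

For merge trees the exponent $1/2$ is optimal. Indeed, the OR of $N$ samples detects one marked item among $N/4$, which takes $\Omega(\sqrt N)$ quantum queries~\cite{BBBV97}. The rest of this section treats streaming algorithms.

\begin{theorem}[\textsc{Optimality}]\label{Thm:Lower}
There is a constant $C$ such that, for all large $N$ and all $C\log N\le S\le N$, some classical streaming algorithm with length $N$ and memory $S$ requires $\Omega\big((N^2S)^{1/3}/\log^2N\big)$ quantum experiments to be simulated with error $1/3$.
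\end{theorem}

We prove this in the quantum query model, which gives the simulator more power. The input is a table. A \emph{query} applies to the workspace a unitary that is controlled on an index register $i$ and that depends on the table only through its $i$-th entry. This covers inverse and controlled queries.

\subsection{The hard instance}

Let $s\ge1$ and $T$ be integers, with $T$ larger than a sufficiently large universal constant. Set
\[
  m=sT^2,\qquad A=m^2,\qquad W=m^{10},\qquad R=\ceil{m\ln(100m)},
\]
and let $K$ be a prime between $100m$ and $200m$. We consider graphs on a fixed set of nodes, divided into $s$ \emph{components}. Each component has layers $0,\dots,T$ of $W$ nodes each, and a \emph{root} in layer $0$. An edge goes from a node to a node in the next layer of the same component. Let $\cD$ be the following distribution on graphs. Independently for each node in layers $0,\dots,T-1$, with probability $1/m$ the node gets one outgoing edge with a uniformly random endpoint, and otherwise it gets none.

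The table has $R$ independent entries $(x_i,c_i)$, where $x_i\sim\cD$ and $c_i$ is uniform in $\Z_K$ and independent of $x_i$. In each component, a walk starts at the root. At a node $v$, it takes the least $i$ such that $x_i$ has an edge leaving $v$, follows this edge, and collects the label $c_i$. The table is \emph{valid} if all $s$ walks reach layer $T$. Its \emph{value} is then the sum of the $sT$ collected labels in $\Z_K$. Edges leaving different layers are independent, so the table is invalid with probability at most $sT(1-1/m)^R\le1/100$.

The source generates the triple $(i,x_i,c_i)$ for a uniformly random $i\in[R]$. It consists of a fixed unitary followed by one query, so a quantum experiment costs one query.

\begin{lemma}\label{Lem:Classical}
There is a classical streaming algorithm with length $O(Tm\log^2m)$ and memory $O(s\log m)$ that outputs the value of any valid table with probability at least $99/100$.
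\end{lemma}

\begin{proof}
The algorithm has $T$ phases of $\ceil{R\ln(100m)}$ samples. For each walk, it stores the current node and the least useful index seen during the phase, with the corresponding endpoint and label. At the end of a phase it advances the walks and updates the sum. It errs only if one of the $sT$ required indices is missed during its phase, which has probability at most $sT/(100m)$.
\end{proof}

\subsection{From the value to the paths}

A graph is \emph{complete} if every component contains a path from its root to layer $T$. An algorithm \emph{finds the paths} if it outputs at most $m$ pairs $(i,x_i)$, with distinct indices, that agree with the table and whose graphs have a complete union.

\begin{lemma}\label{Lem:Paths}
Suppose that an algorithm makes $q\le m$ queries and that, with probability at least $0.64$, the table is valid and the algorithm outputs its value. Then some algorithm that makes $2q$ queries to $x=(x_1,\dots,x_R)$ finds the paths with probability at least $0.49$.
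\end{lemma}

\begin{proof}
Purify the algorithm, and let $(P_a)_{a\in\Z_K}$ be the orthogonal projectors of its final measurement. Fix $x$ and write the final state as $\alpha(c)=\sum_{y\in\Z_K^R}\omega^{y\cdot c}\alpha_y$, where $\omega=e^{2\pi\mathrm i/K}$. By Parseval's identity, $\sum_y\norm{\alpha_y}^2=1$. A query changes at most one coordinate of $y$, so $\alpha_y=0$ if $y$ has more than $q$ nonzero coordinates.

The new algorithm holds $c$ in uniform superposition, runs the given algorithm, and measures $c$ in the Fourier basis. It obtains $y$ with probability $\norm{\alpha_y}^2$. It then queries and outputs $(i,x_i)$ for each $i$ with $y_i\ne0$.

Suppose that $x$ is valid. Let $\mu_i$ be the number of steps of the walks that use index $i$, so that the value is $\mu\cdot c$. Let $F=\{i:\mu_i>0\}$. Then $|F|\le m$, and $\mu_i$ is invertible in $\Z_K$ for $i\in F$. The new algorithm succeeds if $y_i\neq0$ for all $i\in F$. Let $\alpha'(c)$ be the part of $\alpha(c)$ coming from such $y$, and let $\alpha''(c)$ be the part coming from the set $\mathcal Y$ of all other $y$.

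Write $y\sim y'$ if $y-y'$ is a multiple of $\mu$. The expectation $\Ex_c[\mathbf 1_{\mu\cdot c=a}\,\omega^{(y-y')\cdot c}]$ has modulus $1/K$ if $y\sim y'$, and it is zero otherwise. For each $i\in F$, an equivalence class contains exactly one vector with $y_i=0$. So a class contains at most $m$ elements of $\mathcal Y$, and
\[
  \Ex_c\norm{P_{\mu\cdot c}\,\alpha''(c)}^2
  \le\frac1K\sum_a\sum_{\substack{y,y'\in\mathcal Y\\y\sim y'}}\norm{P_a\alpha_y}\,\norm{P_a\alpha_{y'}}
  \le\frac mK\sum_a\sum_y\norm{P_a\alpha_y}^2\le\frac1{100}.
\]
The triangle inequality in $L^2$ over $(x,c)$ gives $0.8\le\big(\Ex[\mathbf 1_{x\text{ valid}}\norm{\alpha'(c)}^2]\big)^{1/2}+0.1$. By Parseval's identity, this expectation is at most the success probability of the new algorithm.
\end{proof}

\subsection{Hardness of finding the paths}

For a graph $G$ and a node $v$, let $n_j(v)$ be the number of nodes that can be reached from $v$ in exactly $j$ steps. We call $G$ \emph{sparse} if
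\begin{enumerate}
\item[(a)] at most $A$ nodes can be reached from any given node, including the node itself;
\item[(b)] $\sum_vn_j(v)\le\max\{4^{-j}W,A^2\}$ for every $j\ge0$, where $v$ ranges over any one layer of any one component.
\end{enumerate}
A subgraph of a sparse graph is sparse.

\begin{lemma}\label{Lem:Sparse}
The union of at most $m/24$ independent graphs from $\cD$ is sparse, except with probability at most $2mW2^{-A}$.
\end{lemma}

\begin{proof}
We use the Chernoff bound in the following form. If $Y$ is a sum of independent variables in $[0,1]$ and $\tau\ge6\Ex[Y]$, then $\Pr[Y\ge\tau]\le2^{-\tau}$.

Explore the graph from a node $v$, revealing the outgoing edges of one new node at a time. If (a) fails at $v$, the first $A$ explored nodes have at least $A$ outgoing edges. Their number of edges is dominated by a binomial variable with mean at most $A/24$. So this event has probability at most $2^{-A}$. There are at most $mW$ nodes $v$.

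Fix a component, and let $\Sigma_{t,j}$ be the sum of $n_j(v)$ over its layer $t$. Fix $t<T$ and $1\le j\le T$, and condition on the edges that leave the layers after $t$. The variables $\min\{n_j(v),A\}/A$, for $v$ in layer $t$, are independent and lie in $[0,1]$. Their expectations sum to at most $\Sigma_{t+1,j-1}/(24A)$. Hence, except with probability $2^{-A}$,
\[
  \sum_v\min\{n_j(v),A\}\le\max\{\Sigma_{t+1,j-1}/4,\ A^2\}.
\]
There are $m$ choices of the component, $t$ and $j$. When (a) holds, the left side equals $\Sigma_{t,j}$. Property (b) then follows by induction on $j$, starting from $\Sigma_{t,0}=W$.
\end{proof}

We measure progress with the potential
\[
  \Phi(G)=\prod_{e=1}^s\Phi_e(G),\qquad
  \Phi_e(G)=\sum_{v\text{ reachable in $G$ from the $e$-th root}}2^{\mathrm{layer}(v)} .
\]
It equals $1$ on the empty graph, it does not decrease when edges are added, and it is at least $2^{sT}$ on complete graphs.

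\begin{lemma}\label{Lem:Step}
For every sparse graph $G$, there is a set $\mathrm{Good}(G)$ of graphs such that, for $x\sim\cD$,
\[
  \Pr[x\notin\mathrm{Good}(G)]\le m^{-4}
  \qquad\text{and}\qquad
  \Ex[\Phi(G\cup x)\mid x\in\mathrm{Good}(G)]\le(1+9/T^2)\,\Phi(G).
\]
\end{lemma}

\begin{proof}
Let $j_0$ be the least integer with $4^{-j_0}W\le A^2$. Call a node $u$ \emph{deep} if $n_{j_0}(u)>0$ in $G$. By (b), each layer of a component has at most $A^2$ deep nodes, and its other nodes satisfy
\begin{equation}\label{Eq:Shallow}
  \sum_{u\text{ not deep}}\ \sum_{j\ge0}2^jn_j(u)\le\sum_{j<j_0}2^j4^{-j}W\le2W .
\end{equation}
A \emph{hop} from $v$ to $v'$ is specified by a node $u$ in the layer after $v$, such that $u$ is not deep and $v'$ is reachable from $u$ in $G$. The hop is \emph{present} if $x$ contains the edge $(v,u)$, which has probability $1/(mW)$. By~\eqref{Eq:Shallow}, for each $v$,
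\begin{equation}\label{Eq:Hop}
  \sum_{\text{hops from }v}\Pr[\text{the hop is present}]\cdot2^{\mathrm{layer}(v')-\mathrm{layer}(v)}\le4/m .
\end{equation}
Fix a component $e$. A \emph{chain} starts at a node that is reachable from the root in $G$, and continues with zero or more consecutive hops. The hops of a chain, and the edge of $x$ that leaves its last node, involve distinct layers. They are therefore independent. Call $x$ \emph{bad for $e$} if it has an edge from the end of a present chain to a deep node. By (a) and~\eqref{Eq:Hop}, the expected number of present chains is at most $A/(1-4/m)\le2A$. So $x$ is bad for $e$ with probability at most $2A\cdot A^2/(mW)$. Let $\mathrm{Good}(G)$ be the set of graphs that are bad for no component. Its complement has probability at most $2sA^3/(mW)\le m^{-4}$.

Suppose that $x$ is not bad for $e$. Cutting a path at its edges outside $G$ shows that every node reachable from the root in $G\cup x$ is the end of a present chain. Hence, by~\eqref{Eq:Hop},
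\[
  \Ex\big[\Phi_e(G\cup x)\,\mathbf 1_{x\text{ not bad for }e}\big]\le\Phi_e(G)\sum_{g\ge0}(4/m)^g=\frac{\Phi_e(G)}{1-4/m}.
\]
The components are independent, so
\[
  \Ex[\Phi(G\cup x)\mid x\in\mathrm{Good}(G)]
  \le\frac{\Phi(G)}{(1-4/m)^s(1-m^{-4})}
  \le\frac{\Phi(G)}{1-5/T^2}\le(1+9/T^2)\,\Phi(G). \qedhere
\]
\end{proof}

The next proof shows that a quantum query achieves at most the square root of this growth rate.

\begin{proposition}\label{Prop:Record}
An algorithm that makes $Q\le m/100$ queries to $x\sim\cD^R$ finds the paths with probability $o(1)$ as $T\to\infty$, uniformly in $s$.
\end{proposition}

\begin{proof}
\emph{Recording.} We purify the algorithm and the table. Each of the $R$ cells of the table starts in the state $\chi=\sum_g\sqrt{\cD(g)}\ket g$, where $g$ ranges over graphs. We add a basis state $\ket\bot$ to each cell, on which the query $O$ acts as the identity. Let $w=\ket\bot-\chi$. The reflection $Z=I-\op ww$ exchanges $\ket\bot$ and $\chi$. We study the state after applying $Z$ to every cell. In this picture all cells start in $\ket\bot$, and a query becomes $\widehat ZO\widehat Z$, where $\widehat Z$ applies $Z$ to the cell selected by the index register. Let $\Psi_t$ be the state just before query $t+1$, and let $\Psi_Q$ be the final state.

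A basis state of the cells is a \emph{database}, that is, a partial table $(g_i)_{i\in F}$. We call it sparse or complete if the union of its graphs is, and we define its potential $\Phi$ in the same way. A query changes one cell, so $\Psi_t$ is supported on databases with $|F|\le t$.

\emph{Databases are sparse.} Before the change of picture, the state has the form $\sum_x\sqrt{\cD^R(x)}\,\alpha_x\otimes\ket x$ for unit vectors $\alpha_x$. We have
\begin{equation}\label{Eq:Z}
  \bra\bot Z=\bra\chi,\qquad\bra gZ=\bra g+\sqrt{\cD(g)}\,\big(\bra\bot-\bra\chi\big).
\end{equation}
So the component of $\Psi_t$ on the database $(g_i)_{i\in F}$ is $\prod_{i\in F}\sqrt{\cD(g_i)}$ times a signed sum of $2^{|F|}$ averages of the $\alpha_x$. Its squared norm is at most $4^{|F|}\prod_{i\in F}\cD(g_i)$. Summing over $F$ and applying Lemma~\ref{Lem:Sparse}, the squared norm of $\Psi_t$ on databases that are not sparse is at most
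\begin{equation}\label{Eq:NonSparse}
  (4R+1)^Q\cdot2mW2^{-A}\le2^{-m^2/2}.
\end{equation}

\emph{A modified query.} Fix the index register to $i$, fix a database on the other cells, and let $G$ be the union of its graphs. The query preserves this block. If $G$ is sparse, let $\chi_G$ be the normalized restriction of $\chi$ to $\mathrm{Good}(G)$, let $w_G=\ket\bot-\chi_G$, and let $Z_G=I-\op{w_G}{w_G}$. Otherwise let $Z_G=I$. Let $\widetilde Z$ be the unitary that applies $Z_G$ to cell $i$ in each block, and let $\widetilde\Psi_Q$ be the final state when each query is replaced with $\widetilde ZO\widetilde Z$.

For sparse $G$, Lemma~\ref{Lem:Step} gives $\norm{\chi-\chi_G}\le\sqrt2/m^2$, and so $\norm{Z-Z_G}\le4/m^2$. Removing a cell from a sparse database leaves a sparse database. With~\eqref{Eq:NonSparse}, this gives
\begin{equation}\label{Eq:Hybrid}
  \norm{\Psi_Q-\widetilde\Psi_Q}\le\sum_{t<Q}\norm{(\widehat ZO\widehat Z-\widetilde ZO\widetilde Z)\Psi_t}
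  \le Q\big(8/m^2+2\cdot2^{-m^2/4}\big)=o(1).
\end{equation}

\emph{Growth of the potential.} Let $\Delta$ be the diagonal operator that multiplies each database by $\sqrt\Phi$. It commutes with $O$ and with the unitaries of the algorithm. On a block with sparse $G$, we have $\Delta=\sqrt{\Phi(G)}\,\Gamma$, where $\Gamma\ket\bot=\ket\bot$ and $\Gamma\ket g=\gamma_g\ket g$ with $\gamma_g=\sqrt{\Phi(G\cup g)/\Phi(G)}\ge1$. For $\gamma\ge1$ we have $(1-1/\gamma)^2\le(\gamma-1)^2\le\gamma^2-1$. Lemma~\ref{Lem:Step} therefore gives
\[
  \norm{\Gamma^{-1}w_G-w_G}\le\norm{\Gamma w_G-w_G}\le3/T .
\]
Since $\norm{\Gamma^{-1}w_G}\le\norm{w_G}=\sqrt2$, it follows that
\[
  \norm{\Gamma Z_G\Gamma^{-1}-Z_G}=\big\lVert\op{\Gamma w_G}{\Gamma^{-1}w_G}-\op{w_G}{w_G}\big\rVert\le6\sqrt2/T\le9/T .
\]
On the other blocks $\widetilde Z$ is the identity. Hence $\norm{\Delta\widetilde Z\Delta^{-1}}\le1+9/T$, and $\norm{\Delta\widetilde\Psi_Q}\le(1+9/T)^{2Q}\le e^{0.18sT}$. The norm of $\widetilde\Psi_Q$ on complete databases is thus at most $e^{0.18sT}2^{-sT/2}\le e^{-sT/10}$. By~\eqref{Eq:Hybrid}, the norm of $\Psi_Q$ on complete databases is $o(1)$.

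\emph{The output.} Let $P$ be the projector onto the basis states in which the output is a list of at most $m$ pairs $(i,g_i)$ with distinct indices and a complete union, and in which cell $i$ contains $g_i$ for each listed pair. The success probability is $\norm{PZ^{\otimes R}\Psi_Q}^2$. Fix an output list. The operators $Z$ on unlisted cells do not affect the norm. On a listed cell, Equation~\eqref{Eq:Z} gives $\norm{\op gg Z-\op gg}=\sqrt{2\cD(g)}$, and $\cD(g)\le(1-1/m)^W\le e^{-m^9}$ for every $g$. Different lists correspond to orthogonal subspaces, so
\[
  \norm{PZ^{\otimes R}\Psi_Q}\le\norm{P\Psi_Q}+m\sqrt{2e^{-m^9}} .
\]
The range of $P$ is supported on complete databases, so the right side is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}]
Suppose that the algorithm of Lemma~\ref{Lem:Classical} is simulated with error $1/3$ by performing $q$ quantum experiments. With probability at least $1-0.02-1/3>0.64$, the table is valid and the simulator outputs its value. Lemma~\ref{Lem:Paths} and Proposition~\ref{Prop:Record} imply that $q>m/200$ once $T$ exceeds a universal constant.

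It remains to choose the parameters. Let $C'\ge1$ be a constant such that the algorithm has length at most $C'sT^3\log^2m$ and memory at most $C's\log m$. Set
\[
  s=\Big\lceil\frac S{C\log^2N}\Big\rceil,\qquad T=\Big\lfloor\Big(\frac N{C's\log^2N}\Big)^{1/3}\Big\rfloor .
\]
If $C$ is large enough and $N$ is large, then $S\le N$ ensures that $T$ exceeds the required constant. We have $m\le N$, so the length is at most $N$, and $S\ge C\log N$ ensures that the memory is at most $S$. We pad the algorithm with idle steps and unused bits. Finally, $m=sT^2=\Omega\big((N^2S)^{1/3}/\log^2N\big)$.
\end{proof}

%=====================================================================
\section{Discussion}

Theorems~\ref{Thm:Streaming} and~\ref{Thm:Lower} settle the cost of simulating streaming algorithms up to logarithmic factors. For merge trees we obtain the optimal exponent of $N$, but we lose a factor of about $\sqrt S$ at each level of the recursion. We do not know whether $\wbo(\sqrt{NS})$ experiments suffice. Such a bound would also recover the multivariate rate of~\cite{CHJ22}, up to logarithmic factors, for samples of bounded precision.

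The main limitation of our method is computational. The isometry of Lemma~\ref{Lem:Gentle} is defined by nested operator square roots, and the pool holds many copies of $\psi$ at once. It would be useful to identify classes of update rules for which recycling can be done with few gates, and to know how many experiments are needed when the simulator must itself have a small memory.

\appendix

\section{Auxiliary algorithms}

We use two known variants of Grover search. Short proofs of both are given in~\cite[Appendix A]{Wol08}. The input is a set $D\subseteq[M]$, and a query is the (controlled) map that sends $\ket i$ to $-\ket i$ if $i\in D$ and to $\ket i$ otherwise. By deferring measurements, we view each algorithm as a unitary circuit with a fixed number of queries.

\begin{theorem}[\textsc{Finding all marked items}, Lemma 2 in~\cite{GW02}]\label{Thm:FindAll}
For $1\le k\le M$, there is a quantum algorithm that makes $O(\sqrt{Mk})$ queries and outputs $D$ with probability $1$ whenever $|D|\le k$.
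\end{theorem}

\begin{theorem}[\textsc{Small-error search}, \cite{BCWZ99}]\label{Thm:OR}
For $\eta\in(0,1/2]$, there is a quantum algorithm that makes $O(\sqrt{M\log(1/\eta)})$ queries and decides whether $D$ is empty, with error probability at most $\eta$ on every input.
\end{theorem}

\end{document}
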